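# Interpolated Samples Measure the Error of High-Dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quantile regression fit passes exactly through some of its training samples. Their number $\nu$ can be read off the residuals and has long been used as an effective dimension. In this work we justify that use for every convex regularizer, every dimension and every covariate distribution. Under conditions on the noise alone, we bound the gap between test and training loss, suitably truncated, above and below in terms of $\nu/n$. The bounds have exponential tails, and their constants match for consistent fits and homoscedastic noise. It follows that a constrained estimator has squared error $O((\nu+\log n)/n)$, and that tuning by $\nu$ satisfies an oracle inequality. The proofs rest on a tensorization theorem for all convex losses: separable penalties maximize the expectation of any product of nonnegative functions of the individual samples and their fitted values. We also bound $\nu$ by a squared Gaussian width, and find its exact distribution for Gaussian designs and conic constraints.

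## 1 Introduction

The error of a high-dimensional regularized estimator is usually bounded by finding a set that contains the error vector, measuring its complexity, and showing that the loss is strongly convex on it (Negahban et al., 2012; Chandrasekaran et al., 2012). For quantile regression, such analyses cover the $l_1$ norm (Belloni & Chernozhukov, 2011), general norms (Sivakumar & Banerjee, 2017; Alquier et al., 2019) and constrained sequence models (Madrid Padilla & Chatterjee, 2022). The resulting bounds depend on the unknown structure of the parameter, and for random designs they need conditions on the covariates.

In this paper we ask whether the fit itself reveals its error. Given i.i.d. samples $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ and a convex function $R$, consider

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\ \mathcal L_n(\theta)+\lambda R(\theta),\qquad \mathcal L_n(\theta)=\frac1n\sum_{i=1}^n\rho(y_i-\langle x_i,\theta\rangle),\tag{1}$$

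where $\rho(t)=t(\tau-\mathbb I\{t\le0\})$ and $\tau\in(0,1)$. The Number of InterPolated Samples (NIPS) is

$$\nu=|\{i:\ y_i=\langle x_i,\hat\theta\rangle\}|.\tag{2}$$

Two lines of work single out this number. Koenker et al. (1994) used it in place of the number of parameters in the Schwarz criterion, and Li & Zhu (2008) showed for the $l_1$ penalty that it equals the divergence of the fitted values. Sivakumar & Banerjee (2017), who introduced the name, proposed that NIPS governs the whole problem. In their picture it has the order of a squared Gaussian width, and the estimator goes through a phase transition and becomes accurate when $n$ exceeds it. Their formal statement concerns a supremum over the error set, which can be much larger than claimed (Section 2). We prove that their picture holds for the count (2).

Our central statistical result is a finite-sample form of Akaike's formula. For homoscedastic noise with density $f$ and fits close to the true quantile, it says that

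$$\text{excess test loss}-\text{excess training loss}\ \approx\ \frac{\tau(1-\tau)}{f(0)}\cdot\frac{\nu}{n}.$$

It requires no assumption on the covariates or on $p$, and no logarithm multiplies $\nu$. We deduce an observable error bound and an oracle inequality for choosing $\lambda$ and $R$. The main tool is Theorem 3.1, which reduces exponential moment bounds for convex-regularized estimators, under any convex loss, to problems with one sample and one parameter.

The closest earlier results concern smooth losses. For Gaussian shape-restricted least squares, degrees of freedom bound the in-sample risk (Meyer & Woodroofe, 2000) and give confidence sets (Bellec, 2021). Bellec & Zhang (2021) control the variance of Stein's risk estimate. Bellec (2020) estimates out-of-sample error under convex penalties, for Gaussian designs and losses with Lipschitz derivative. For quantile regression, Giessing & He (2019) expand the expected optimism of unpenalized models of moderate dimension, and Lee et al. (2014) prove selection consistency of a BIC under sparsity. Compression bounds also control risk by an observed count (Bousquet et al., 2020; Campi & Garatti, 2023). The interpolated samples are not a compression set, however, since deleting the other samples changes the fit. To our knowledge, neither the tensorization theorem nor a bound on the error of (1) in terms of $\nu$ was known for general $R$.

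Section 2 gives the setting. Section 3 states the tensorization theorem and the formula for the generalization gap. Section 4 treats recovery, Gaussian widths and tuning. Section 5 gives the exact phase transition, and Section 6 concludes. Proofs are in the appendices.

## 2 Background and Preliminaries

**Problem formulation:** The function $R:\mathbb R^p\to(-\infty,\infty]$ is closed, proper and convex. It may be a norm or the indicator of a constraint set. We assume that the minimum in (1) is always attained, and take $\hat\theta$ to be the minimizer of least Euclidean norm. All functions of the data are assumed measurable.

Let $q(x)$ be the conditional $\tau$-quantile of $y$, which need not be linear. Given $x$, the noise $\omega=y-q(x)$ has density $f(\cdot|x)$ and distribution function $F(\cdot|x)$, with $F(0|x)=\tau$. Throughout, $\delta\in(0,1)$ and

$$L=\log(e\sqrt n/\delta),\qquad c_\tau=\frac{2}{\tau(1-\tau)}.$$

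**Noise condition:** Fix $0<b\le B\le\infty$ with $b$ finite. We assume there are constants $\kappa_+\ge b$ and $\kappa_-\ge0$ such that, for all $x$,

$$\begin{aligned}\tau(1-F(t|x))&\le\kappa_+f(t|x)&&\text{for }-b<t<B,\\ (1-\tau)F(t|x)&\le\kappa_+f(t|x)&&\text{for }-B<t<b,\\ \min\{\tau(1-F(t|x)),\,(1-\tau)F(t|x)\}&\ge\kappa_-f(t|x)&&\text{for }|t|<b.\end{aligned}\tag{A}$$

The last line always holds with $\kappa_-=0$. For finite $B$, the first two hold whenever the density is bounded below on $(-B,B)$, so heteroscedasticity and arbitrary tails are allowed. For Cauchy or Student noise, $\kappa_+=O(1+B)$. For log-concave noise independent of $x$, we may take $B=\infty$ and any small $b$, because $(1-F)/f$ and $F/f$ are monotone.

If the noise is independent of $x$ with a density that is continuous and positive at $0$, both constants can be taken to approach

$$\kappa_0=\tau(1-\tau)/f(0)$$

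as $b=B\to0$. In the log-concave case this remains true with $B=\infty$.

**Excess loss:** Let $[t]_b$ denote $t$ clipped to $[-b,b]$. Put $d(\omega,t)=\rho(\omega-t)-\rho(\omega)$ and $u(x)=\langle x,\hat\theta\rangle-q(x)$. With $(x,\omega)$ a new sample, define

$$\mathcal E_b=E_{x,\omega}\,d(\omega,[u(x)]_b),\qquad \hat{\mathcal E}_b=\frac1n\sum_{i=1}^n d(\omega_i,[u(x_i)]_b).$$

Some truncation is unavoidable without assumptions on $x$, since a rare covariate value can carry an arbitrarily large error. Condition (A) gives $f\ge\tau(1-\tau)/\kappa_+$ on $(-b,b)$, so

$$e(x,t):=E[d(\omega,t)|x]=\int_0^t(F(s|x)-\tau)\,ds\ \ge\ \frac{t^2}{c_\tau\kappa_+}\qquad\text{for }|t|\le b.\tag{3}$$

Let $\nu_b$ count the interpolated samples with $|\omega_i|<b$. We call the fit *$B$-close* if $\max_i|u(x_i)|<B$, which is automatic for $B=\infty$. For a $B$-close fit, $\nu_B=\nu$ and $\hat{\mathcal E}_B=\hat{\mathcal E}_\infty$ is the ordinary excess training loss.

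**Gaussian width:** When $q(x)=\langle x,\theta^*\rangle$ and $\partial R(\theta^*)\neq\emptyset$, we measure structure by

$$W(t)^2=E\operatorname{dist}^2(g,\,t\,\partial R(\theta^*)),\qquad g\sim N(0,I_p).$$

This is the usual bound on the squared width of the descent cone (Chandrasekaran et al., 2012; Amelunxen et al., 2014). The following standard bounds hold up to constants (Appendix D).

| Norm | Structure of $\theta^*$ | $\inf_t W(t)^2$ |
|---|---|---|
| $l_1$ | $s$-sparse | $s\log(ep/s)$ |
| $l_1/l_2$ | $s_G$ of $N_G$ disjoint groups, of size at most $l$ | $s_G\,(l+\log(eN_G/s_G))$ |
| $k$-support | $s$-sparse, $k\Vert\theta^*\Vert_\infty\le\Vert\theta^*\Vert_1$ | $s\log(ep/s)$ |

**Why NIPS is counted at the estimator:** Sivakumar & Banerjee (2017) maximize the number of interpolated samples over the error set $\mathcal C=\{u:R(\theta^*+u)\le R(\theta^*)+R(u)/2\}$. Their Theorem 3.1 and Corollary 1 bound this maximum by $O(s\log p)$ for the $l_1$ norm. That uniform bound does not hold.

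Take $\theta^*=e_1$, $p=2n$, $\tau=1/2$, and standard Gaussian covariates and noise. With probability tending to one, the $m=\lfloor(n/16)^{2/3}\rfloor$ smallest $|y_i|$ are at most $4m/n$. Their rows, restricted to columns $2,\dots,4m+1$, form a Gaussian matrix independent of $y$, whose smallest singular value exceeds $\sqrt m/2$ with probability tending to one. These samples are then interpolated by a $4m$-sparse $\theta$ with $\|\theta\|_1\le16m^{3/2}/n\le1$. Thus $\theta-\theta^*\in\mathcal C$, and the maximum is at least of order $n^{2/3}$.

## 3 Number of InterPolated Samples (NIPS)

We begin with a single response. If everything except $y_i$ is fixed, the $i$th fitted value is $y_i$ clipped to an interval $[a,a']$, and the sample is interpolated exactly when $y_i\in[a,a']$. The prediction made without sample $i$ lies in the same interval. (Gibbs et al., 2025, use this monotonicity to compute leave-one-out coverage.) A sample can therefore pull the fit toward itself only to the extent that it has a chance of being interpolated.

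This compares overfitting with $\nu$ in expectation. A statement about the observed $\nu$ is harder, because each interval depends on all the other responses. The next theorem removes that dependence at no cost. A *scalar penalty* means a closed, proper, strongly convex function on $\mathbb R$.

**Theorem 3.1** *Let $x_1,\dots,x_N\in\mathbb R^p$ be fixed and let $z_1,\dots,z_N$ be independent. Let $\ell_i(z,t)$ be finite and convex in $t$, and let $h_i(z,t)\ge0$. Write $\hat t_i(r)=\operatorname{argmin}_t\{\ell_i(z_i,t)+r(t)\}$, and suppose that*

$$H_i:=\sup_{\text{scalar penalties }r}E\,h_i(z_i,\hat t_i(r))<\infty.$$

*For every closed, proper, strongly convex $R$, the minimizer $\hat\theta$ of $\sum_i\ell_i(z_i,\langle x_i,\theta\rangle)+R(\theta)$ satisfies*

$$E\prod_{i=1}^N h_i(z_i,\langle x_i,\hat\theta\rangle)\ \le\ \prod_{i=1}^N H_i.\tag{4}$$

*If the $x_i$ are linearly independent, the supremum of the left side over $R$ equals the right side.*

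The bound does not involve the modulus of strong convexity, so in applications we let it tend to zero. The proof shows that weighting one sample by $h_i$ is dominated by replacing its loss with a mixture of deterministic convex functions, of total mass $H_i$. The mixture does not depend on the rest of the problem. Its components can thus be absorbed into $R$, and the samples removed one at a time, as in Lindeberg's method. We build the mixture from the level sets of a longest-path function, in the spirit of Mirsky (1971).

Including each sample only with small probability turns the excluded samples into a test set. This gives a version for random designs.

**Corollary 1** *Let $(x_i,y_i)$, $i\le n$, be i.i.d., and let $\hat\theta$ be as in Theorem 3.1 with a common loss $\ell(y,t)$. Let $w\ge0$ and let $v$ be bounded. Suppose that, for every $x$ and every scalar penalty $r$,*

$$E[\,w(x,y,\hat t(r))\mid x\,]\le1+v(x,\operatorname{argmin}r).\tag{5}$$

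*Then, with $V(\theta)=E_x\,v(x,\langle x,\theta\rangle)$,*

$$E\Big[e^{-nV(\hat\theta)}\prod_{i=1}^n w(x_i,y_i,\langle x_i,\hat\theta\rangle)\Big]\le e\sqrt n.\tag{6}$$

For a fixed $\theta$, this is the moment bound behind Chernoff's inequality. For the quantile loss, we verify (5) by adjusting $w$ by a constant factor at interpolated samples. The result is the following two-sided bound.

**Theorem 3.2** *Assume (A) and let $0<\epsilon<1/2$. For every covariate distribution and every $R$ as in Section 2, each of the following holds with probability at least $1-\delta$:*

$$\mathcal E_b-\hat{\mathcal E}_B\ \le\ (1+\epsilon)\,\kappa_+\frac{\nu_B}{n}+2\epsilon\,\mathcal E_b+\frac{\kappa_+L}{\epsilon n},\tag{7}$$

$$\mathcal E_b-\hat{\mathcal E}_b\ \ge\ (1-\epsilon)\,\kappa_-\frac{\nu_b}{n}-c_\tau\epsilon\,\mathcal E_b-\frac{\kappa_+L}{\epsilon n}.\tag{8}$$

For a $b$-close fit the left sides coincide and $\nu_b=\nu_B=\nu$. Letting $\kappa_\pm\to\kappa_0$ gives the formula in the introduction.

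Some lower bound on the density is needed. Suppose the noise has no mass in an interval $[a,a']$ but has mass on both sides, and constrain each fitted value separately to that interval. Then $\nu=0$, although the training loss is optimistic by a constant.

## 4 Structured Quantile Regression

We now apply Theorem 3.2 to recovery and tuning. In Sections 4.1 and 4.2 we take $q(x)=\langle x,\theta^*\rangle$ with $R(\theta^*)<\infty$, and write $\Delta=\hat\theta-\theta^*$.

### 4.1 Recovery Bounds

The following bounds use neither a Gaussian width nor restricted strong convexity.

**Theorem 4.1** *Assume (A).*

*(i) With probability at least $1-\delta$, if the fit is $B$-close then*

$$E_x[\langle x,\Delta\rangle]_b^2\ \le\ 8c_\tau\kappa_+^2\,\frac{\nu+L}{n}+2c_\tau\kappa_+\lambda\,\big(R(\theta^*)-R(\hat\theta)\big).\tag{9}$$

*(ii) Let $R$ be the indicator of a closed convex set containing $\theta^*$, and let $0<\epsilon<1/c_\tau$. With probability at least $1-\delta$, if the fit is $b$-close then $U=[\langle x,\Delta\rangle]_b$ satisfies*

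$$(1-c_\tau\epsilon)\,E_x\big[U\,(F(U|x)-\tau)\big]\ \le\ \big((1+\epsilon)\kappa_++2b\big)\frac\nu n+\frac{\kappa_+L}{\epsilon n}.\tag{10}$$

The last term of (9) is shrinkage bias, and it vanishes for constraints. No count can detect this bias, since a large norm penalty gives $\hat\theta=0$ and $\nu=0$.

Part (ii) identifies the constant. For homoscedastic noise with a density continuous and positive at $0$, as $b=B$ and $\epsilon$ tend to zero it reads

$$E_x[\langle x,\Delta\rangle]_b^2\le(1+o(1))\,\frac{\tau(1-\tau)}{f(0)^2}\cdot\frac{\nu+L/\epsilon}{n}.$$

This is the classical risk of unpenalized quantile regression, with $p$ replaced by $\nu$. A small-ball condition converts (9) into a bound on the parameter.

**Corollary 2** *Let $R$ be the indicator of a closed convex set containing $\theta^*$. Suppose $P(|\langle x,u\rangle|\ge\alpha\|u\|_2)\ge\beta$ for all $u$, where $\alpha,\beta>0$. With probability at least $1-\delta$, if the fit is $B$-close and $n>8c_\tau\kappa_+^2(\nu+L)/(\beta b^2)$, then*

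$$\|\Delta\|_2^2\le\frac{8c_\tau\kappa_+^2}{\alpha^2\beta}\cdot\frac{\nu+L}{n}.$$

So the estimator is accurate once $n$ is a large multiple of $\nu+L$. Checking this requires no knowledge of the structure of $\theta^*$.

### 4.2 NIPS and the Gaussian Width

Inequality (8) turns a bound on overfitting into a bound on $\nu$.

**Theorem 4.2** *Let $x$ be isotropic with subGaussian norm at most $K$. Assume (A) with $B=b$ and $\kappa_->0$. There are constants $C_0=C_0(K)$ and $C=C(K,\tau,b,\kappa_\pm)$ such that the following holds for every $t>0$. If $\lambda=C_0t/\sqrt n$ and $n\ge C(W(t)^2+L)$, then with probability at least $1-4\delta$,*

$$\max\{\nu,\ n\|\Delta\|_2^2,\ n\hat{\mathcal E}_\infty\}\le C\,(W(t)^2+L).$$

The bound on $\|\Delta\|_2$ comes from a standard localization argument. The new part is the bound on $\nu$, which allows arbitrary noise tails.

**Corollary 3** *Under these conditions, for a suitable $\lambda$, each of the three norms of Section 2 has $\nu\lesssim L+{}$its entry in the table. For any norm with unit ball $\Omega_R$, a suitable $\lambda$ gives*

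$$\nu\lesssim\Psi^2(\mathcal C)\,w^2(\Omega_R)+L,$$

*where $w(\cdot)$ is the Gaussian width and $\Psi(\mathcal C)=\sup_{u\in\mathcal C}R(u)/\|u\|_2$.*

Up to $L$, the last bound is the one proposed by Sivakumar & Banerjee (2017), now for the count at the estimator.

### 4.3 Regularization Parameter

Consider $M$ fixed candidates $(\lambda_m,R_m)$, and mark the quantities of the $m$th fit by $(m)$. The quantile $q$ may again be nonlinear. Choose

$$\hat m\in\operatorname*{argmin}_m\ \mathcal L_n(\hat\theta(m))+\kappa\,\frac{\nu(m)}{n},\tag{11}$$

and put $L_M=L+\log M$.

**Theorem 4.3** *Assume (A) and let $0<\epsilon<1/2$. With probability at least $1-2\delta$, the following holds simultaneously for all $\kappa\ge(1+\epsilon)\kappa_+$. If the selected fit is $B$-close, then*

$$(1-2\epsilon)\,\mathcal E_b(\hat m)\le\min_m\Big\{\hat{\mathcal E}_\infty(m)+\kappa\frac{\nu(m)}n\Big\}+\frac{\kappa_+L_M}{\epsilon n},\tag{12}$$

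*and, for every $b$-close candidate $m$,*

$$(1-2\epsilon)\,\mathcal E_b(\hat m)\le(1+c_\tau\epsilon)\,\mathcal E_b(m)+\big(\kappa-(1-\epsilon)\kappa_-\big)\frac{\nu(m)}n+\frac{2\kappa_+L_M}{\epsilon n}.\tag{13}$$

For homoscedastic log-concave noise, take $B=\infty$, small $b$ and $\epsilon$, and $\kappa$ slightly above $\kappa_0$. The leading constant in (13) is then close to one, and the coefficient of $\nu(m)/n$ is close to zero.

The theorem also covers the criterion $\log\mathcal L_n(\hat\theta(m))+\nu(m)\log n/(2n)$ of Koenker et al. (1994). Since $e^s\ge1+s$, its minimizer solves (11) with $\kappa=\frac12\mathcal L_n(\hat\theta(\hat m))\log n$. The theorem applies whenever this value is at least $(1+\epsilon)\kappa_+$.

**Corollary 4** *Assume the model and design of Theorem 4.2, and (A) with $B=\infty$ and $\kappa_->0$. Fix $\kappa\ge2\kappa_+$. Write $\lambda_m=C_0t_m/\sqrt n$ and $W_*=\min_mW_m(t_m)$. If $n\ge C(W_*^2+L_M)$, then with probability at least $1-6\delta$,*

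$$\|\hat\theta(\hat m)-\theta^*\|_2^2\le C\,\frac{W_*^2+L_M}{n},$$

*where $C$ now also depends on $\kappa$.*

A dyadic grid for $\lambda$ changes $W$ by at most a factor of two (Appendix D). So (11) can choose among the $l_1$, group and $k$-support norms and their penalty levels, and it attains the best rate in the table up to the additive term $L_M/n$. It needs one fit per candidate and no held-out data.

## 5 Phase Transition

For Gaussian designs the distribution of NIPS can be found exactly. For a polyhedral cone $T$, the intrinsic volume $v_k(T)$ is the probability that the projection of a standard Gaussian vector onto $T$ lies in the relative interior of a $k$-dimensional face. These numbers extend by continuity to all closed convex cones (Amelunxen et al., 2014). Let $V_T$ be a random variable with $P(V_T=k)=v_k(T)$.

**Theorem 5.1** *Let $y=X\theta^*+\sigma\omega$, where $X$ has independent standard Gaussian entries and the $\omega_i$ are i.i.d. with a density, independent of $X$. Constrain the estimator to $\theta^*+T$, where $T$ is a closed convex cone. Then a minimizer exists almost surely, and for all $n$, $\tau$ and $\sigma>0$,*

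$$\nu\ \overset{d}{=}\ \min\{n,V_T\}.\tag{14}$$

*If instead the constraint is a compact convex set containing $\theta^*$, with tangent cone $T$ there, then $\nu$ converges in distribution to $\min\{n,V_T\}$ as $\sigma\to0$.*

The law depends on neither the noise distribution nor the quantile level. Let $w$ be the Gaussian width of the unit vectors of $T\ne\{0\}$. It is known that $w^2\le EV_T\le w^2+1$ (Amelunxen et al., 2014) and $\operatorname{Var}V_T\le2EV_T$ (McCoy & Tropp, 2014). Hence $\nu=\min\{n,w^2\}+O_P(1+w)$: every sample is interpolated until $n$ reaches the squared width, and then $\nu$ stops growing.

The probability that $\nu=n$ also follows from known kinematic formulas. The theorem supplies the rest of the distribution. Amelunxen & Bürgisser (2015) obtained related laws for random conic programs with linear objectives.

## 6 Conclusions

The number of interpolated samples measures the overfitting of quantile regression under any convex regularizer and any covariate distribution. It bounds the error of constrained estimators and can be used to select the regularizer. For Gaussian designs and cones it follows the law of the intrinsic volumes, capped at $n$. The risk bounds come from one tensorization theorem, which holds for all convex losses.

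Three limitations remain. The additive $\log n$ comes from the proof of Corollary 1, and we do not know whether it is necessary. For heavy tails, $\kappa_+$ grows with the range of the fitted errors. Finally, the oracle inequality covers finite families of penalties only.

## Appendix A: Tensorization

For a scalar penalty $r$, let $\gamma(\psi)=\operatorname{argmin}_t\{r(t)-\psi t\}$. This is the derivative of the conjugate of $r$, so $\psi\in\partial r(\gamma(\psi))$. The functions arising in this way are exactly the nondecreasing Lipschitz functions on $\mathbb R$. Call this class $\Gamma$.

**Lemma A.1** *Consider one sample in Theorem 3.1, and suppose that $\ell(z,\cdot)$ is $A$-Lipschitz for every $z$. There are finite convex functions $\ell^s$, $0<s<H$, such that for every scalar penalty $r$ and every Borel $\Phi\ge0$,*

$$E\big[h(z,\hat t(r))\,\Phi(\hat t(r))\big]\le\int_0^H\Phi\big(\operatorname{argmin}(\ell^s+r)\big)\,ds.$$

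*Proof.* **Step 1: the solution as a crossing point.** Let $\ell'_\pm$ be the one-sided derivatives in $t$. For $\gamma\in\Gamma$, the map $\psi\mapsto\psi+\ell'_+(z,\gamma(\psi))$ is strictly increasing and right-continuous. Define

$$\Psi_\gamma(z)=\min\{\psi:\ \psi+\ell'_+(z,\gamma(\psi))\ge0\}\in[-A,A].$$

Letting $\psi\uparrow\Psi_\gamma$ shows that $\Psi_\gamma+\ell'_-(z,\gamma(\Psi_\gamma))\le0$. Hence $-\Psi_\gamma\in\partial\ell(z,\gamma(\Psi_\gamma))$, and $\hat t(r)=\gamma(\Psi_\gamma)$. Put

$$M_\gamma(\psi)=E\big[h(z,\gamma(\Psi_\gamma))\,\mathbb I\{\Psi_\gamma\le\psi\}\big]\le H.$$

The event $\{\Psi_\gamma\le\psi\}$ depends on $\gamma$ only through $\gamma(\psi)$. Therefore $M_\gamma(\psi)$ depends only on the restriction of $\gamma$ to $(-\infty,\psi]$, and $M_\gamma(\psi')-M_\gamma(\psi)$ only on its restriction to $[\psi,\psi']$.

**Step 2: a longest-path function.** Define

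$$G(t,\psi)=\sup\{M_\gamma(\psi):\ \gamma\in\Gamma,\ \gamma(\psi)=t\}\in[0,H].$$

It vanishes for $\psi<-A$. Two members of $\Gamma$ that agree at $\psi$ can be spliced there to give a member of $\Gamma$. So for $\gamma\in\Gamma$ and $\psi<\psi'$,

$$G(\gamma(\psi'),\psi')\ \ge\ G(\gamma(\psi),\psi)+M_\gamma(\psi')-M_\gamma(\psi).\tag{15}$$

Taking $\gamma$ affine gives $G(t',\psi')\ge G(t,\psi)$ whenever $t'\ge t$ and $\psi'>\psi$. Hence

$$\varphi_s(t)=\min\big\{A+1,\ \inf\{\psi:G(t,\psi)>s\}\big\}\in[-A,A+1]$$

is nonincreasing in $t$ and nondecreasing in $s$. The functions $\ell^s(t)=-\int_0^t\varphi_s$ are convex, are jointly measurable in $(s,t)$, and do not depend on $r$.

**Step 3: domination.** Fix $r$ and its $\gamma$, and let $g(\psi)=G(\gamma(\psi\wedge A),\psi\wedge A)$. Since $M_\gamma$ is constant on $[A,\infty)$, (15) shows that $g-M_\gamma$ is nondecreasing. The Stieltjes measures therefore satisfy $dM_\gamma\le dg$.

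For $0<s<g(A)$, put $\psi_s=\inf\{\psi:g(\psi)>s\}\in[-A,A]$ and $t_s=\gamma(\psi_s)$.

- If $\psi>\psi_s$, then $G(\gamma(\psi),\psi)>s$, so $\varphi_s(\gamma(\psi))\le\psi$.
- If $\psi<\psi_s$, then $G(\gamma(\psi),\psi'')\le s$ for all $\psi''\le\psi$, so $\varphi_s(\gamma(\psi))\ge\psi$.

By continuity of $\gamma$ and monotonicity of $\varphi_s$, we get $\varphi_s\le\psi_s$ on $(t_s,\infty)$ and $\varphi_s\ge\psi_s$ on $(-\infty,t_s)$. Thus $-\psi_s\in\partial\ell^s(t_s)$. As $\psi_s\in\partial r(t_s)$, the point $t_s$ minimizes $\ell^s+r$.

The map $s\mapsto\psi_s$ carries Lebesgue measure on $(0,g(A))$ to $dg$. Therefore

$$E[h\,\Phi(\hat t(r))]=\int\Phi(\gamma(\psi))\,dM_\gamma(\psi)\le\int_0^{g(A)}\Phi(t_s)\,ds,$$

and $g(A)\le H$. ∎

**Proof of Theorem 3.1.** First let the losses be $A$-Lipschitz. We use induction on $N$, the case $N=0$ being trivial. Condition on $z_2,\dots,z_N$ and put

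$$r(t)=\min\Big\{\sum_{j\ge2}\ell_j(z_j,\langle x_j,\theta\rangle)+R(\theta):\ \langle x_1,\theta\rangle=t\Big\}.$$

This is a scalar penalty, and on its domain the minimum is attained at a unique $\theta(t)$. For any finite convex loss $\ell$ given to the first sample, the full minimizer is $\theta(\operatorname{argmin}(\ell+r))$. Lemma A.1 with $\Phi(t)=\prod_{j\ge2}h_j(z_j,\langle x_j,\theta(t)\rangle)$, followed by Tonelli's theorem, gives

$$E\prod_{i\ge1}h_i(z_i,\langle x_i,\hat\theta\rangle)\le\int_0^{H_1}E\prod_{j\ge2}h_j(z_j,\langle x_j,\hat\theta^s\rangle)\,ds.$$

Here $\hat\theta^s$ is computed from samples $2,\dots,N$ with the deterministic, strongly convex penalty $R+\ell^s(\langle x_1,\cdot\rangle)$. By induction, the integrand is at most $\prod_{j\ge2}H_j$.

For general losses, clip the derivative of $\ell_i$ to $[-A,A]$ and multiply $h_i$ by $\mathbb I\{\partial\ell_i(z,t)\subset(-A,A)\}$. Where this indicator equals one, the optimality conditions are unchanged, so $H_i$ does not increase. For each realization, the minimizer and the product are unchanged once $A$ is large. Fatou's lemma gives (4).

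If the $x_i$ are linearly independent, take $R(\theta)=\sum_ir_i(\langle x_i,\theta\rangle)+\operatorname{dist}^2(\theta,\operatorname{span}\{x_i\})$. The problem separates, and optimizing over the $r_i$ gives equality of the suprema. ∎

**Proof of Corollary 1.** Draw $N>n$ samples and retain each independently with probability $\pi=n/N$. Discarded samples have zero loss. Let $h=w$ for a retained sample and $h=1-\pi v/(1-\pi)$ for a discarded one. This is nonnegative for large $N$. Conditionally on the covariates, (5) gives $H_i\le1$, so $E\prod_ih\le1$.

Restrict this expectation to the event that exactly $n$ samples are retained, and integrate out the discarded covariates:

$$P\big(\mathrm{Bin}(N,n/N)=n\big)\ E\Big[\Big(1-\frac{nV(\hat\theta)}{N-n}\Big)^{N-n}\prod_{i=1}^nw(x_i,y_i,\langle x_i,\hat\theta\rangle)\Big]\le1.$$

As $N\to\infty$, the probability tends to $n^ne^{-n}/n!\ge1/(e\sqrt n)$. Fatou's lemma gives (6). ∎

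## Appendix B: Proof of Theorem 3.2

**Clipping.** By the optimality condition, the minimizer of $\rho(y-t)+r(t)$ is $y$ clipped to $[\gamma(\tau-1),\gamma(\tau)]$. This interval contains $\operatorname{argmin}r=\gamma(0)$. By the partial minimization in Appendix A, when $R$ is strongly convex each fitted value is a clipping map of its own response.

**Lemma B.1** *Let $\phi_k$ be clipping maps, with possibly infinite endpoints, that converge almost everywhere to a finite function $\phi$. Then $\phi$ is almost everywhere a clipping map, and $\mathbb I\{\phi_k(y)=y\}\to\mathbb I\{\phi(y)=y\}$ for almost every $y$.*

*Proof.* Along any subsequence on which the endpoints converge in $[-\infty,\infty]$, the maps converge to the clipping map with the limiting endpoints. These are the essential infimum and supremum of $\phi$, so the endpoints converge along the whole sequence. The indicators then converge almost everywhere off the two limits. ∎

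The solutions with penalty $R+\|\cdot\|_2^2/k$ converge to the least-norm solution $\hat\theta$. By Lemma B.1 and the existence of conditional densities, their sets of interpolated samples converge almost surely too. By Fatou's lemma, it suffices to prove the exponential moment bounds below for strongly convex $R$.

Fix $x$, omit it from the notation, and measure fitted values from $q(x)$. Put $\eta=\epsilon/\kappa_+$, so that $\eta b\le\epsilon$. Subadditivity of $\rho$ gives

$$d(\omega,t)\ge d(t,t)=-\rho(t).\tag{16}$$

**Upper bound.** We verify (5) for

$$w=e^{-\eta d(\omega,[u]_B)}(1-\epsilon)^{\mathbb I\{u=\omega,\ |\omega|<B\}},\qquad v=-\eta(1-2\epsilon)\,e([u]_b).$$

Given $r$, let $a\le c\le a'$ be the values $\gamma(\tau-1),\gamma(0),\gamma(\tau)$ clipped to $[-B,B]$. Then $[\hat t(r)]_B$ is $\omega$ clipped to $[a,a']$, and the indicator in $w$ is almost surely $\mathbb I\{a<\omega<a'\}$. Let $c'$ be the point of $[a,a']$ nearest to $[c]_b$. Then

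$$[c']_b=[c]_b,\qquad(c',a')\subset(-b,B),\qquad(a,c')\subset(-B,b).$$

For $\omega>c'$,

$$e^{-\eta d(\omega,\omega\wedge a')}-e^{-\eta d(\omega,c')}=\eta\tau\int_{c'}^{a'}\mathbb I\{t<\omega\}\,e^{-\eta d(\omega,t)}\,dt.$$

By (16) and (A), the right side has expectation at most $\epsilon\int_{c'}^{a'}e^{\eta\rho(t)}f(t)\,dt$. This is exactly the amount that the factor $1-\epsilon$ removes on $\{c'<\omega<a'\}$. The case $\omega<c'$ is symmetric and uses the second line of (A). Hence

$$Ew\le m(c'),\qquad m(t):=Ee^{-\eta d(\omega,t)}.$$

It remains to bound $m$. Take a finite $t\in[0,B]$; negative $t$ follows by changing the sign of $\omega$ and exchanging $\tau$ with $1-\tau$. With $S=1-F$, condition (A) gives $S(t)\le(1-\tau)e^{-\tau t/\kappa_+}$. Thus

$$e^{\eta\tau t}S(t)\le(1-\tau)^\epsilon S(t)^{1-\epsilon}\le\epsilon(1-\tau)+(1-\epsilon)S(t).$$

Differentiation gives $m'=-\eta(1-\tau)m+\eta e^{\eta\tau t}S$, so

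$$(1-m)'+\eta(1-\tau)(1-m)\ge\eta(1-\epsilon)(F-\tau).$$

Since $m(0)=1$ and $F$ is nondecreasing,

$$1-m(t)\ge\eta(1-\epsilon)\int_0^te^{-\eta(1-\tau)s}\big(F(t-s)-\tau\big)\,ds\ge\eta(1-\epsilon)e^{-\eta b}\,e(t\wedge b)\ge\eta(1-2\epsilon)\,e(t\wedge b).$$

This proves (5). Corollary 1 now gives

$$E\exp\Big\{n\eta\big((1-2\epsilon)\mathcal E_b-\hat{\mathcal E}_B\big)+\nu_B\log(1-\epsilon)\Big\}\le e\sqrt n.$$

Markov's inequality and $-\log(1-\epsilon)\le\epsilon+\epsilon^2$ yield (7).

**Lower bound.** Take

$$w=e^{\eta d(\omega,[u]_b)}(1+\eta\kappa_-)^{\mathbb I\{u=\omega,\ |\omega|<b\}},\qquad v=\eta(1+c_\tau\epsilon)\,e([u]_b),$$

and now clip $a\le c\le a'$ to $[-b,b]$. For $\omega>c$,

$$e^{\eta d(\omega,c)}-e^{\eta d(\omega,\omega\wedge a')}=\eta\tau\int_c^{a'}\mathbb I\{t<\omega\}\,e^{\eta d(\omega,t)}\,dt.$$

By (16) and (A), the right side has expectation at least $\eta\kappa_-\int_c^{a'}e^{-\eta\rho(t)}f(t)\,dt$. This is the amount that the factor $1+\eta\kappa_-$ adds on $\{c<\omega<a'\}$. The case $\omega<c$ is symmetric. Using $|d(\omega,c)|\le|c|$, the bound $e^s\le1+s+s^2$ for $|s|\le1$, and (3), we obtain

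$$Ew\le Ee^{\eta d(\omega,c)}\le1+\eta e(c)+\eta^2c^2\le1+\eta(1+c_\tau\epsilon)e(c).$$

Corollary 1 gives

$$E\exp\Big\{n\eta\big(\hat{\mathcal E}_b-(1+c_\tau\epsilon)\mathcal E_b\big)+\nu_b\log(1+\eta\kappa_-)\Big\}\le e\sqrt n.$$

Since $\kappa_-\le\kappa_+$, we have $\log(1+\eta\kappa_-)\ge(1-\epsilon)\eta\kappa_-$. Markov's inequality yields (8). ∎

## Appendix C: Recovery and Tuning

**Proof of Theorem 4.1.** Optimality gives $\hat{\mathcal E}_\infty\le\lambda(R(\theta^*)-R(\hat\theta))$. Part (i) follows from (3) and (7) with $\epsilon=1/4$.

For (ii), use the conventions of Appendix B. Let $\psi(\omega,t)=\tau-\mathbb I\{\omega<t\}$ and $\zeta=(1-\epsilon)e^{-\eta b}$. Put $w=\zeta$ if $u=\omega$ and $|\omega|<b$, and $w=\exp\{\eta\,\psi(\omega,[u]_b)\,[u]_b\}$ otherwise. With $a\le c\le a'$ clipped to $[-b,b]$,

$$Ew=e^{-\eta(1-\tau)a}F(a)+\zeta\,(F(a')-F(a))+e^{\eta\tau a'}(1-F(a')).$$

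By (A), the derivative in $a'$ is at most $f(a')(\zeta-(1-\epsilon)e^{\eta\tau a'})\le0$. The derivative in $a$ is at least $f(a)((1-\epsilon)e^{-\eta(1-\tau)a}-\zeta)\ge0$. So $Ew$ is at most its value at $a=a'=c$, which is

$$Ee^{\eta\psi(\omega,c)c}\le1-\eta c(F(c)-\tau)+\eta^2c^2\le1-\eta(1-c_\tau\epsilon)\,c\,(F(c)-\tau).$$

The last step uses $f\ge\tau(1-\tau)/\kappa_+$ on $(-b,b)$. Apply Corollary 1, pass to general $R$ as in Appendix B, and use Markov's inequality. With probability at least $1-\delta$,

$$n\eta(1-c_\tau\epsilon)\,E_x[U(F(U|x)-\tau)]\le L-\sum_i\log w_i.$$

Let $Z$ be the set of interpolated samples and $u_i=\langle x_i,\Delta\rangle$. The function $s\mapsto\sum_i\rho(\omega_i-su_i)$ is minimized over $[0,1]$ at $s=1$, so its left derivative there is nonpositive. For a $b$-close fit this gives

$$\sum_{i\notin Z}\psi(\omega_i,u_i)u_i\ge-\sum_{i\in Z}\rho(u_i)\ge-b\nu.$$

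Hence $-\sum_i\log w_i\le(2\eta b+\epsilon+\epsilon^2)\nu$, which proves (10). ∎

Corollary 2 follows from (9) and $E_x[\langle x,\Delta\rangle]_b^2\ge\beta\min\{\alpha^2\|\Delta\|_2^2,b^2\}$.

**Proof of Theorem 4.3.** Apply (7) and (8) to every candidate, with $\delta/M$ in place of $\delta$. The criterion (11) differs from $\hat{\mathcal E}_\infty(m)+\kappa\nu(m)/n$ by a term that does not depend on $m$. So (7) at $\hat m$ gives (12). Bounding $\hat{\mathcal E}_\infty(m)$ by (8) gives (13). ∎

For isotropic subGaussian $x$, inequality (3) and the Paley–Zygmund inequality give a constant $c_1>0$ with

$$E\,d(\omega,\langle x,u\rangle)\ge E\,d(\omega,[\langle x,u\rangle]_b)\ge c_1\min\{\|u\|_2^2,1\}\qquad\text{for all }u.\tag{17}$$

Corollary 4 follows from (17), from (12) with $\epsilon=1/4$, and from Theorem 4.2 applied to the candidate attaining $W_*$.

## Appendix D: Gaussian Widths

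We use two known results. Let $\xi_i$ be independent random signs.

1. For $1$-Lipschitz $\phi_i$ vanishing at zero, convex increasing $\Phi$ and any offset $J$,
$$E\,\Phi\Big(\sup_u\Big\{\sum_i\xi_i\phi_i(t_i(u))-J(u)\Big\}\Big)\le E\,\Phi\Big(\sup_u\Big\{\sum_i\xi_it_i(u)-J(u)\Big\}\Big).$$
This is the coordinatewise step in the proof of Theorem 4.12 of Ledoux & Talagrand (1991).

2. If $Y$ is a centered $1$-subGaussian vector, then $E\Phi(Y)\le E\Phi(cg)$ for all convex $\Phi$, with $c$ universal (van Handel, 2025, Theorem 1.1).

**Proof of Theorem 4.2.** By the second result, $2n^{-1/2}\sum_i\xi_ix_i$ is dominated in convex order by $C_1g$, for some $C_1=C_1(K)$. Set $C_0=2C_1$ and $W=W(t)$. For a radius $r\le1$ to be chosen, put

$$J(u)=\frac{n\lambda}2\sup_{v\in\partial R(\theta^*)}\langle v,u\rangle,\qquad D=C_1r\sqrt n\,(W+\sqrt{2L}).$$

Then $n\lambda(R(\theta^*+u)-R(\theta^*))\ge2J(u)$. Jensen's inequality gives $t\operatorname{dist}(0,\partial R(\theta^*))\le W$, so $J(u)\ge-D$ for $\|u\|_2\le r$.

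Let $\phi(\omega,\cdot)$ be $1$-Lipschitz and vanish at zero, and put

$$Z_\phi=\sup_{\|u\|_2\le r}\Big\{\sum_i\phi(\omega_i,\langle x_i,u\rangle)-nE\phi(\omega,\langle x,u\rangle)-J(u)\Big\}.$$

For $s>0$, symmetrization and the two results give

$$Ee^{sZ_\phi}\le E\exp\Big\{sr\operatorname{dist}\Big(2\sum_i\xi_ix_i,\ \tfrac{n\lambda}2\partial R(\theta^*)\Big)\Big\}\le E\exp\big\{sC_1r\sqrt n\operatorname{dist}(g,t\partial R(\theta^*))\big\}.$$

The last distance is $1$-Lipschitz in $g$ and has mean at most $W$. By Gaussian concentration and Chernoff's bound, $Z_\phi\le D$ with probability at least $1-\delta$. We work on the event where this holds for

$$\phi_1=-d(\omega,\cdot),\qquad\phi_2=-d(\omega,[\cdot]_b),\qquad\phi_3=[\cdot]_b^2/(2b),$$

and where (8) holds with $\epsilon=1/4$. This event has probability at least $1-4\delta$.

Choose $r=3C_1(W+\sqrt{2L})/(c_1\sqrt n)$, which is at most $1$ by the assumption on $n$. Then $c_1nr^2=3D$ and $D\lesssim W^2+L$. For $\|u\|_2=r$, the bound for $\phi_1$ and (17) give

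$$\sum_id(\omega_i,\langle x_i,u\rangle)+2J(u)\ge c_1nr^2-D+J(u)\ge D>0.$$

By convexity, $\|\Delta\|_2<r$. At $\Delta$, optimality and the bound for $\phi_1$ give

$$n\hat{\mathcal E}_\infty\le-2J(\Delta),\qquad0\le n\mathcal E_b\le n\hat{\mathcal E}_\infty+D+J(\Delta)\le D-J(\Delta).$$

Hence $|J(\Delta)|\le D$, and both $n\hat{\mathcal E}_\infty$ and $n\mathcal E_b$ are at most $2D$.

The bound for $\phi_2$ now gives $n(\mathcal E_b-\hat{\mathcal E}_b)\le2D$, so (8) yields $\nu_b\lesssim D+L$. The bound for $\phi_3$ gives

$$\nu-\nu_b\le b^{-2}\sum_i[\langle x_i,\Delta\rangle]_b^2\le b^{-2}(nr^2+4bD)\lesssim D.\qquad∎$$

**The table and Corollary 3.** For the group norm, take $t=\sqrt l+a$ with $a^2=2\log(eN_G/s_G)$. An active group contributes at most $l+t^2$ to $W(t)^2$. An inactive group $G$ contributes $E(\|g_G\|_2-t)_+^2\le2e^{-a^2/2}$. This gives the second row, and $l=1$ gives the first.

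The $k$-support norm is at least $\|\cdot\|_1/\sqrt k$. Equality holds at $\theta^*$ under the stated condition, because $k|\theta^*|/\|\theta^*\|_1$ is then a convex combination of indicators of $k$-sets. So its subdifferential at $\theta^*$ contains that of $\|\cdot\|_1/\sqrt k$, which gives the third row.

For a general norm, take $t=4w(\Omega_R)$. With probability at least $1/2$, the dual norm of $g$ is at most $t/2$. We have

$$\operatorname{dist}(g,t\partial R(\theta^*))=\sup_{\|u\|_2\le1}\{\langle g,u\rangle-tR'(\theta^*;u)\}.$$

On that event, a positive value requires $R'(\theta^*;u)<R(u)/2$. A small multiple of $u$ then lies in $\mathcal C$, so the value is at most $\frac32t\Psi(\mathcal C)$. Gaussian concentration about the median gives $W(t)\lesssim\Psi(\mathcal C)w(\Omega_R)+1$.

**Dyadic grids.** Let $v_0$ be the least-norm element of $\partial R(\theta^*)$. For $t'\ge t$, convexity gives $t\partial R(\theta^*)+(t'-t)v_0\subset t'\partial R(\theta^*)$. Since $t\|v_0\|_2\le W(t)$, it follows that $W(t')\le(t'/t)W(t)$.

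## Appendix E: Proof of Theorem 5.1

After translating and rescaling, we minimize $\sum_i\rho(\omega_i-\langle x_i,u\rangle)$ over $u\in T$. Let $Q(X)$ be the optimal value and $T^\circ$ the polar cone.

Almost surely, either (I) $XT=\mathbb R^n$ or (II) $T\cap\ker X=\{0\}$. For $n\ge p$ this is clear. For $n<p$ and $X$ of full rank, if both fail then $T$ and $\ker X$ share a ray and are weakly separated by a hyperplane. For a uniformly random subspace this has probability zero (Schneider & Weil, 2008, Lemma 13.2.1). In both cases the minimum is attained.

**Step 1: the fitted vector is almost surely unique.** If $Q=0$, it equals $\omega$. So suppose $Q>0$, which puts us in case (II). On the open set (II) the minimizers are locally bounded. Thus $Q$ is locally Lipschitz in $X$, and differentiable almost everywhere.

At a point of differentiability, let $u$ be a minimizer. The convex function $X'\mapsto\sum_i\rho(\omega_i-\langle x_i',u\rangle)$ lies above $Q$ and touches it at $X$. Hence $\nabla Q=-\psi u^\top$ with $\psi_i\in\partial\rho(\omega_i-\langle x_i,u\rangle)$, and $\psi\ne0$ because $Q>0$. It follows that any two minimizers lie on a line through the origin.

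Suppose two of them are distinct. Since every $\omega_i\ne0$, the segment between them contains a minimizer $u\ne0$ that interpolates no sample. Its optimality condition is $X^\top\psi\in T^\circ\cap u^\perp$, with $\psi\in\{\tau,\tau-1\}^n$. So $X^\top\psi$ lies on the boundary of $T^\circ$, which has probability zero for each such $\psi$. The minimizer is therefore almost surely unique when $Q>0$.

**Step 2: polyhedral cones.** Let $\mathcal F$ be a face of dimension $k<n$, with linear span $S$. By Step 1, the minimizer $u_S$ over $S$ is almost surely unique. It interpolates exactly $k$ samples: uniqueness forces at least $k$, and general position allows at most $k$. The corresponding rows are linearly independent on $S$. So there is a unique subgradient vector $\psi$ with $X^\top\psi\perp S$, and $\psi\ne0$.

The minimizer over $T$ lies in the relative interior of $\mathcal F$ exactly when

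$$u_S\in\operatorname{relint}\mathcal F\qquad\text{and}\qquad X^\top\psi\in T^\circ\cap S^\perp.$$

The law of $u_S$ is invariant under orthogonal maps of $S$, and $u_S\ne0$ if $k\ge1$. Given $\omega$ and the restriction of $X$ to $S$, the vector $X^\top\psi$ is a nondegenerate isotropic Gaussian on $S^\perp$. The probability of the event is therefore the Gaussian measure of $\mathcal F$ in $S$ times that of $T^\circ\cap S^\perp$ in $S^\perp$. Summing over the $k$-faces gives $v_k(T)$.

Conversely, a minimizer in the relative interior of a face also minimizes over its span. If that face has dimension at least $n$, then $Q=0$ and $\nu=n$. Hence $P(\nu=k)=v_k(T)$ for all $k<n$, which is (14).

**Step 3: approximation.** Let $K_j\subset T$ be increasing closed convex sets that contain $0$ and whose union is dense in $T$. The union contains $\operatorname{relint}T$.

In case (I), $X(\operatorname{relint}T)=\mathbb R^n$, so the fit over $K_j$ interpolates every sample for large $j$. In case (II), the minimizers over $K_j$ are bounded and their limit points minimize over $T$. By Step 1, the fitted vectors converge almost surely. Lemma B.1, applied to each response in turn, shows that the numbers of interpolated samples converge almost surely as well.

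Take $K_j$ to be the cone generated by the first $j$ points of a dense sequence in $T$. Step 2 and continuity of the intrinsic volumes give (14) for every closed convex cone. For a compact constraint set $\mathcal K$, take $K_j=(\mathcal K-\theta^*)/\sigma_j$ with $\sigma_j\downarrow0$. This gives the last assertion. ∎
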